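\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MSE}{\mathrm{MSE}}

\title{Optimal Non-identical Noise for Differential Privacy: A Short Proof by Adding Up the Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muthukrishnan and Kalyani determined the best coordinate-wise scales of Gaussian and Laplace noise for a query whose coordinates have unequal sensitivities. The usual derivation characterizes privacy and then solves a constrained minimization over the scales. We give a self-contained proof of the Gaussian theorem that has no minimization step. The sum of the released coordinates is a scalar Gaussian mechanism whose variance equals the mean squared error of the whole vector, and the privacy of this one number already forces the optimal error. The exact Gaussian privacy curve and its monotonicity come from a single comparison of half-spaces, without differentiation. The Laplace theorem follows from one algebraic identity, and the extension of both theorems to weighted $\ell_p^p$-errors follows from $e^x\ge1+x$. Each proof also shows that the optimum is unique.
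\end{abstract}

\begin{IEEEkeywords}
Differential privacy, Noise allocation, Gaussian mechanism, Laplace mechanism, Elementary proof.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{ifferential} privacy (DP) limits how much one person's record can change the distribution of a released statistic \cite{dmns}. It is commonly enforced by adding noise. If one record can move the $i$-th coordinate of a query by $\lambda_i$, and these amounts differ, then it pays to give each coordinate its own noise scale.

The main theorems of Muthukrishnan and Kalyani \cite[Theorems 4 and 5]{mk} identify the scales with the least mean squared error (MSE). Gaussian variances should be proportional to $\lambda_i$, and Laplace scales to $\lambda_i^{1/3}$, with exact constants. In this article, we prove both theorems directly from the definition of DP.

\subsection{Prior works}

Balle and Wang \cite[Theorem 8]{bw} calibrated the Gaussian mechanism exactly. Their proof expresses DP through two privacy loss random variables, finds the laws and tails of these variables, and adds a monotonicity lemma \cite[Lemmas 3, 6, 7 and Theorem 5]{bw}. The proof in \cite{mk} follows this route for unequal variances and obtains monotonicity by differentiation. It then passes to a convex program, shows that the constraint is active, and applies H\"older's inequality with its equality case. These last steps are repeated for Laplace noise.

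The allocation rules have appeared in several settings. Cormode \emph{et al.} \cite[Sec.~3.1]{cpsy} obtained cube-root and square-root rules for linear queries, using Lagrange multipliers. Related rescalings were studied for gradients \cite{adaclip}, for vector sums \cite{lp}, and for mean estimation under $\ell_p$-error \cite{plan}. Under R\'enyi DP, Xiao, Wan and Devadas \cite[Theorem 4.5]{xwd} showed that the Gaussian rule remains optimal for a box of possible shifts when correlated noise is allowed.

We borrow several ideas, although no proof below relies on a cited result. Edmonds, Nikolov and Ullman \cite{enu}, and later Nikolov and Tang \cite{nt}, bound the error from below, up to constants, through the variances of all one-dimensional projections. Locating the worst event by comparing densities is the argument of Neyman and Pearson \cite{np}. Our formula \eqref{eq:max} is an instance of the duality between testing curves and $(\epsilon,\delta)$-guarantees in \cite{drs}. The Laplace density bound is that of \cite{dmns}. Summing tangent-line bounds is classical, as in P\'olya's proof of the inequality of the means; see \cite{steele}.

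\subsection{Motivations}

The shortest proof that we can assemble from these works has two stages. One rescales the coordinates and applies the theorem of \cite{bw}, with the four results behind it. One then minimizes over the scales by the Cauchy--Schwarz or H\"older inequality.

For the Gaussian theorem, the second stage is unnecessary. A single projection, the sum of the coordinates, is exactly tight, and it does not depend on the scales being tested. Its sensitivity is $\sum_i\lambda_i$ and its variance is the objective function itself. We have not seen the theorem proved in this way. The first stage also shrinks: once the privacy curve is written as a maximum over half-spaces, its monotonicity needs no calculation.

\subsection{Outline of our results}

\begin{enumerate}[label=(\roman*)]
\item Lemma \ref{lem:gauss} and Theorem \ref{thm:gauss} form a complete proof of the Gaussian theorem. This is the main simplification. Inserting signs in the sum extends the lower bound to correlated Gaussian noise.
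\item Theorem \ref{thm:lap} is the Laplace theorem. Theorem \ref{thm:general} treats both noises under every weighted $\ell_p^p$-error with $p>0$, which includes the range $p\ge1$ of \cite{mk}. The gain here is more modest: a classical termwise bound replaces the convex programs and H\"older's inequality.
\item As a by-product, we prove the observation of \cite[Sec.~V-C]{mk} that Laplace noise beats Gaussian noise in every dimension for an exponential profile.
\end{enumerate}

\subsection{Basic notations}

Bold letters denote vectors in $\mathbb{R}^K$, and sums run over the $K$ coordinates. We write $\ip{\cdot}{\cdot}$ for the inner product, $\vv1$ for the all-ones vector, and $Q(t)$ for the probability that a standard normal variable exceeds $t$. The Laplace law $\mathcal{L}(0,\beta)$ has density $e^{-|y|/\beta}/(2\beta)$ and variance $2\beta^2$. For a noise vector $\vv T$, $\MSE=\mathbb{E}\norm{\vv T}_2^2$.

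\subsection{Organization of the paper}

Section \ref{sec:back} sets up the problem, and Section \ref{sec:main} proves the theorems. Section \ref{sec:util} compares the two noises, and Section \ref{sec:conc} concludes. The appendix proves three corollaries, none of which is needed for the theorems.

\section{Background and additive noise mechanisms}\label{sec:back}

\begin{definition}[Differential privacy]
A mechanism $\mathcal{M}$ is $(\epsilon,\delta)$-DP if
\[
\PP\{\mathcal{M}(\mathcal{D})\in\mathcal{E}\}\le e^\epsilon\,\PP\{\mathcal{M}(\mathcal{D}')\in\mathcal{E}\}+\delta
\]
for all neighbouring datasets $\mathcal{D},\mathcal{D}'$ and all events $\mathcal{E}$.
\end{definition}

We consider $\mathcal{M}(\mathcal{D})=f(\mathcal{D})+\vv T$, where $f$ takes values in $\mathbb{R}^K$. Define the \emph{gap} of an event $\mathcal{E}$ under a shift $\vv d$ by
\[
G_{\vv d}(\mathcal{E})=\PP\{\vv d+\vv T\in\mathcal{E}\}-e^\epsilon\,\PP\{\vv T\in\mathcal{E}\}.
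\]
After translating events, DP says exactly that all gaps are at most $\delta$ for the shifts $\vv d=f(\mathcal{D})-f(\mathcal{D}')$ between neighbours. If $\vv T$ has density $g$, then
\begin{equation}\label{eq:gap}
G_{\vv d}(\mathcal{E})=\int_{\mathcal{E}}\big(g(\vv y-\vv d)-e^\epsilon g(\vv y)\big)\,\mathrm{d}\vv y .
\end{equation}

\begin{definition}[Profile and admissible noise]
The \emph{sensitivity profile} $\vv\lambda$ of $f$ has entries $\lambda_i=\sup|f_i(\mathcal{D})-f_i(\mathcal{D}')|$, taken over neighbours \cite{mk}. We call $\vv T$ \emph{admissible} if $G_{\vv d}(\mathcal{E})\le\delta$ for every event $\mathcal{E}$ and every $\vv d$ with $|d_i|\le\lambda_i$ for all $i$.
\end{definition}

Admissible noise makes every query with profile $\vv\lambda$ private.

\begin{remark}
Optimality has two meanings in \cite{mk}, and we prove both. First, the scales solve the programs (P1) and (P4) there. By Lemmas \ref{lem:gauss} and \ref{lem:lap}, the constraints of those programs are exactly admissibility. Second, the scales are optimal for each fixed \emph{decoupled} query, meaning that one pair of neighbours has $|d_i|=\lambda_i$ for all $i$ \cite[Remarks 1 and 3]{mk}. The lower bounds in our theorems use only the shift $\vv d=\vv\lambda$. Changing the signs of coordinates preserves the law of the noise, so these bounds hold for each such query.
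\end{remark}

Except in Corollary \ref{cor:corr}, the $T_i$ are independent. A coordinate with $\lambda_i=0$ then has no effect on admissibility, as one sees by conditioning on it. Its best scale is $0$, in agreement with the scales in Theorems \ref{thm:gauss} and \ref{thm:lap}, and we discard it. If $\lambda_i>0$ and $T_i=0$, the event $\{y_i=\lambda_i\}$ has gap $1$ under the shift $\vv\lambda$. Since $\delta<1$ throughout, we may take all sensitivities and scales to be positive.

\section{Non-identical noise for differential privacy}\label{sec:main}

\subsection{Non-identical Gaussian noise mechanism}

Fix $\epsilon\ge0$ and $0<\delta<1$. For $\mu>0$, put
\[
\varphi(\mu)=Q\Big(\frac{\epsilon}{\mu}-\frac{\mu}{2}\Big)-e^\epsilon Q\Big(\frac{\epsilon}{\mu}+\frac{\mu}{2}\Big).
\]
A \emph{half-space with normal $\vv a$} is a set $\{\vv y:\ip{\vv a}{\vv y}>c\}$.

\begin{lemma}\label{lem:gauss}
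Let $T_i\sim\mathcal{N}(0,\sigma_i^2)$ be independent, let $\vv d\ne\vv0$, and put $\mu=(\sum_i d_i^2/\sigma_i^2)^{1/2}$.
\begin{enumerate}[label=(\alph*)]
\item The largest gap of any event is $\varphi(\mu)$. Up to null sets, only one event attains it, and this event is a half-space with normal $(d_i/\sigma_i^2)_i$.
\item If $\ip{\vv a}{\vv d}>0$, the largest gap of a half-space with normal $\vv a$ is $\varphi\big(\ip{\vv a}{\vv d}/\sqrt{\Var\ip{\vv a}{\vv T}}\,\big)$.
\item $\varphi$ is a strictly increasing map of $(0,\infty)$ onto $(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ be the standard deviation of $\ip{\vv a}{\vv T}$, and let $m=\ip{\vv a}{\vv d}/v$. Since $\ip{\vv a}{\vv T}/v$ is standard normal,
\begin{equation}\label{eq:half}
G_{\vv d}\big(\{\ip{\vv a}{\vv y}>tv\}\big)=Q(t-m)-e^\epsilon Q(t).
\end{equation}
The integrand in \eqref{eq:gap} is positive on the half-space
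\[
\textstyle\sum_i d_iy_i/\sigma_i^2>\epsilon+\mu^2/2
\]
and negative outside its closure. So this half-space is the only maximizer, up to null sets. It has $v=m=\mu$ and $t=\epsilon/\mu+\mu/2$, so its gap is $\varphi(\mu)$. This proves (a).

In particular, no parallel half-space has a larger gap, that is,
\begin{equation}\label{eq:max}
\varphi(\mu)=\max_{t\in\mathbb{R}}\big[Q(t-\mu)-e^\epsilon Q(t)\big].
\end{equation}
As $\vv d$ was arbitrary, this holds for every $\mu>0$. With \eqref{eq:half}, it gives (b). The bracket increases strictly with $\mu$ and the maximum is attained, so $\varphi$ increases strictly. Finally, the formula defining $\varphi$ is continuous and has limits $0$ and $1$ at the ends of $(0,\infty)$.
\end{proof}

Let $\mu_0$ be the unique solution of $\varphi(\mu_0)=\delta$.

\begin{theorem}[{\cite[Theorem 4]{mk}}]\label{thm:gauss}
Among admissible noises with independent $T_i\sim\mathcal{N}(0,\sigma_i^2)$, the least MSE is $\norm{\vv\lambda}_1^2/\mu_0^2$. It is attained exactly when
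\[
\sigma_i^2=\lambda_i\norm{\vv\lambda}_1/\mu_0^2\quad\text{for all } i.
\]
\end{theorem}

\begin{proof}
These variances have the stated MSE. They are admissible by Lemma \ref{lem:gauss}(a) and (c), since $\sum_i d_i^2/\sigma_i^2\le\sum_i\lambda_i^2/\sigma_i^2=\mu_0^2$. (For $\vv d=\vv0$, no gap is positive.)

Now take any admissible variances and add up the coordinates. The sum $\sum_iT_i$ has variance $\MSE$, and the shift $\vv\lambda$ moves it by $\norm{\vv\lambda}_1$. Lemma \ref{lem:gauss}(b) with $\vv a=\vv1$ therefore gives
\[
\varphi\big(\norm{\vv\lambda}_1/\sqrt{\MSE}\,\big)\le\delta=\varphi(\mu_0).
\]
Hence $\MSE\ge\norm{\vv\lambda}_1^2/\mu_0^2$.

If equality holds, a half-space with normal $\vv1$ has gap $\delta$, the largest allowed. By Lemma \ref{lem:gauss}(a), $\vv1$ is then parallel to $(\lambda_i/\sigma_i^2)_i$. Thus $\sigma_i^2\propto\lambda_i$, and the value of the MSE fixes the constant.
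\end{proof}

The proof also explains the rule $\sigma_i^2\propto\lambda_i$. All allocations with the same MSE reveal the same amount through the sum. The best allocation is the one for which an adversary has no better test than the sum.

Adding with signs gives the $(\epsilon,\delta)$ form of \cite[Theorem 4.5]{xwd}.

\begin{corollary}\label{cor:corr}
Every admissible jointly Gaussian noise, with any mean and covariance, has $\MSE\ge\norm{\vv\lambda}_1^2/\mu_0^2$.
\end{corollary}

\subsection{Non-identical Laplace noise mechanism}

For Laplace noise, we take $\epsilon>0$ and $\delta=0$.

\begin{lemma}\label{lem:lap}
Independent noise $T_i\sim\mathcal{L}(0,\beta_i)$ is admissible if and only if $\sum_i\lambda_i/\beta_i\le\epsilon$.
\end{lemma}

\begin{proof}
If $|d_i|\le\lambda_i$ for all $i$, then
\begin{equation}\label{eq:ratio}
\log\frac{g(\vv y-\vv d)}{g(\vv y)}=\sum_i\frac{|y_i|-|y_i-d_i|}{\beta_i}\le\sum_i\frac{\lambda_i}{\beta_i}.
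\end{equation}
For $\vv d=\vv\lambda$, equality holds on the orthant where $y_i\ge\lambda_i$ for all $i$. So the integrand in \eqref{eq:gap} is nowhere positive if the condition holds, and it is positive on that orthant otherwise.
\end{proof}

\begin{theorem}[{\cite[Theorem 5]{mk}}]\label{thm:lap}
Among admissible noises with independent $T_i\sim\mathcal{L}(0,\beta_i)$, the least MSE is $2(\sum_i\lambda_i^{2/3})^3/\epsilon^2$. It is attained exactly when $\vv\beta=\vv b$, where
\[
b_i=c\,\lambda_i^{1/3},\qquad c=\frac1\epsilon\sum_j\lambda_j^{2/3}.
\]
\end{theorem}

\begin{proof}
We have $b_i^3=c^3\lambda_i$ and $\norm{\vv b}_2^2=c^3\epsilon$. Admissibility therefore reads $\sum_i b_i^3/\beta_i\le\norm{\vv b}_2^2$, which $\vv\beta=\vv b$ satisfies. For any admissible $\vv\beta$, summing the identity
\[
\beta_i^2+\frac{2b_i^3}{\beta_i}=3b_i^2+(\beta_i-b_i)^2\Big(1+\frac{2b_i}{\beta_i}\Big)
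\]
gives $\norm{\vv\beta}_2^2\ge\norm{\vv b}_2^2+\norm{\vv\beta-\vv b}_2^2$. Since $\MSE=2\norm{\vv\beta}_2^2$, the theorem follows.
\end{proof}

\begin{corollary}[{\cite[Corollary 6]{mk}}]\label{cor:approx}
For $0<\delta<1$, the scales $\vv b$ computed with $\epsilon-\log(1-\delta)$ in place of $\epsilon$ give $(\epsilon,\delta)$-DP.
\end{corollary}

\subsection{Weighted $\ell_p^p$-errors}

The proofs in \cite{mk} also yield the scales for $\ell_p^p$-error, and weights are discussed in \cite[Remark 4]{mk}. One argument covers all these cases. Write $(s_i,q,B)=(\sigma_i,2,\mu_0)$ for Gaussian noise and $(s_i,q,B)=(\beta_i,1,\epsilon)$ for Laplace noise. By Lemmas \ref{lem:gauss} and \ref{lem:lap}, admissibility is equivalent to
\begin{equation}\label{eq:adm}
\textstyle\sum_i(\lambda_i/s_i)^q\le B^q .
\end{equation}

\begin{theorem}\label{thm:general}
Let $p>0$ and $\alpha_1,\dots,\alpha_K>0$. For either noise, the unique admissible scales minimizing $\sum_i\alpha_i\mathbb{E}|T_i|^p$ are
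\[
s_i^*=\frac{\lambda_i}{B\,w_i^{1/q}},\quad\text{where}\quad
w_i=\frac{(\alpha_i\lambda_i^p)^{q/(p+q)}}{\sum_j(\alpha_j\lambda_j^p)^{q/(p+q)}}.
\]
\end{theorem}

\begin{proof}
By scaling, the error is a fixed positive multiple of $\sum_i\alpha_is_i^p$. The definitions give $(\lambda_i/s_i^*)^q=B^qw_i$ and $\alpha_i(s_i^*)^p\propto w_i$. Put $s_i=s_i^*e^{x_i}$. Then \eqref{eq:adm} becomes $\sum_iw_ie^{-qx_i}\le1$, which $\vv x=\vv0$ satisfies. By $e^x\ge1+x$, this constraint forces $\sum_iw_ix_i\ge0$. The ratio of the error at $\vv s$ to that at $\vv s^*$ is thus
\[
\textstyle\sum_iw_ie^{px_i}\ge1+p\sum_iw_ix_i\ge1 .
\]
The first inequality is strict unless $\vv x=\vv0$.
\end{proof}

With unit weights, this gives the formulas of \cite{mk}:
\begin{align*}
\sigma_i^2&=\mu_0^{-2}\,\lambda_i^{4/(p+2)}\textstyle\sum_j\lambda_j^{2p/(p+2)},\\
\beta_i&=\epsilon^{-1}\lambda_i^{1/(p+1)}\textstyle\sum_j\lambda_j^{p/(p+1)}.
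\end{align*}

\begin{remark}
Take Laplace noise, unit weights and $\epsilon=\sum_i\lambda_i/\beta_i$. Theorem \ref{thm:general} then states H\"older's inequality with exponents $p+1$ and $(p+1)/p$. Any proof for general $p$ must therefore establish that inequality in some form. Here its whole cost is the bound $e^x\ge1+x$.
\end{remark}

\section{Analysis and utility}\label{sec:util}

By Theorems \ref{thm:gauss} and \ref{thm:lap}, the optimal MSE of $(\epsilon,0)$-DP Laplace noise divided by that of $(\epsilon,\delta)$-DP Gaussian noise is
\begin{equation}\label{eq:R}
R=\frac{2\mu_0^2}{\epsilon^2}\cdot\frac{\big(\sum_i\lambda_i^{2/3}\big)^3}{\big(\sum_i\lambda_i\big)^2}.
\end{equation}
The second factor equals $K$ for a uniform profile, but it stays bounded for an exponential one. The following statement makes the numerical comparison in \cite[Sec.~V-C]{mk} rigorous for all dimensions.

\begin{corollary}\label{cor:beat}
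If $\lambda_i\propto e^i$, $\epsilon=1/2$ and $\delta=10^{-6}$, then $R<7/9$ for every $K$.
\end{corollary}

\section{Conclusions and future directions}\label{sec:conc}

The least MSE of Gaussian noise for a profile $\vv\lambda$ equals the variance needed to release one number of sensitivity $\norm{\vv\lambda}_1$, and adding up the coordinates proves this. The Laplace scales and the other error measures each need one scalar bound. For queries with coupled coordinates, the profile alone does not determine the best noise. It would be useful to know which other sets of shifts admit an explicit projection that certifies the exact optimum.

\appendices
\section{Deferred Proofs}

\begin{proof}[Proof of Corollary \ref{cor:corr}]
Centring $\vv T$ preserves admissibility and does not increase the MSE, so assume that $\vv T$ is centred. The average of $\Var\ip{\vv u}{\vv T}$ over $\vv u\in\{-1,1\}^K$ is $\MSE$, because the cross terms cancel. Choose $\vv u$ with $v^2=\Var\ip{\vv u}{\vv T}\le\MSE$. Put $d_i=u_i\lambda_i$, so that $\ip{\vv u}{\vv d}=\norm{\vv\lambda}_1$. We have $v>0$, since otherwise $\{\ip{\vv u}{\vv y}>0\}$ would have gap $1$. Equation \eqref{eq:half} needs only that $\ip{\vv u}{\vv T}$ is a centred normal variable. With \eqref{eq:max}, it gives $\varphi(\norm{\vv\lambda}_1/v)\le\delta$, so $v\ge\norm{\vv\lambda}_1/\mu_0$.
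\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:approx}]
Here $\sum_i\lambda_i/b_i=\epsilon-\log(1-\delta)$. So \eqref{eq:ratio} gives $e^\epsilon g(\vv y)\ge(1-\delta)g(\vv y-\vv d)$, and the integrand in \eqref{eq:gap} is at most $\delta\,g(\vv y-\vv d)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:beat}]
Summing the geometric series, the second factor in \eqref{eq:R} is
\[
\frac{(1-e^{-2K/3})^3}{(1-e^{-K})^2}\cdot\frac{(1-e^{-1})^2}{(1-e^{-2/3})^3}
<1\cdot\frac{0.633^2}{0.486^3}<\frac72 .
\]
To bound $\mu_0$, take scalar standard normal noise, the shift $1/6$, and the event $[7/2,4]$. On this event, $g(y)\ge g(4)>10^{-4}$, and
\[
\frac{g(y-1/6)}{g(y)}-e^{1/2}\ge e^{41/72}-e^{36/72}>\frac5{72}.
\]
Its gap therefore exceeds $\frac12\cdot10^{-4}\cdot\frac5{72}>10^{-6}$. By Lemma \ref{lem:gauss}, $\varphi(1/6)>\delta$, so $\mu_0<1/6$. Hence $R<\frac8{36}\cdot\frac72=\frac79$.
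\end{proof}

\begin{thebibliography}{13}

\bibitem{dmns}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. Theory Cryptogr. Conf.}, 2006, pp. 265--284.

\bibitem{mk}
G.~Muthukrishnan and S.~Kalyani, ``Differential privacy with higher utility by exploiting coordinate-wise disparity: Laplace mechanism can beat Gaussian in high dimensions,'' arXiv:2302.03511, 2023, revised 2025.

\bibitem{bw}
B.~Balle and Y.-X. Wang, ``Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2018, pp. 394--403.

\bibitem{cpsy}
G.~Cormode, C.~M. Procopiuc, D.~Srivastava, and G.~Yaroslavtsev, ``Accurate and efficient private release of datacubes and contingency tables,'' arXiv:1207.6096, 2012.

\bibitem{adaclip}
V.~Pichapati, A.~T. Suresh, F.~X. Yu, S.~J. Reddi, and S.~Kumar, ``AdaCliP: Adaptive clipping for private SGD,'' arXiv:1908.07643, 2019.

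\bibitem{lp}
C.~J. Lebeda and R.~Pagh, ``Differentially private vector aggregation when coordinates have different sensitivity,'' workshop manuscript. Cited from memory; we were unable to consult the text.

\bibitem{plan}
M.~Aum\"uller, C.~J. Lebeda, B.~Nelson, and R.~Pagh, ``PLAN: Variance-aware private mean estimation,'' arXiv:2306.08745, 2023.

\bibitem{xwd}
H.~Xiao, J.~Wan, and S.~Devadas, ``Geometry of sensitivity: Twice sampling and hybrid clipping in differential privacy with optimal Gaussian noise and application to deep learning,'' in \emph{Proc. ACM Conf. Comput. Commun. Security}, 2023, pp. 2636--2650.

\bibitem{enu}
A.~Edmonds, A.~Nikolov, and J.~Ullman, ``The power of factorization mechanisms in local and central differential privacy,'' in \emph{Proc. ACM Symp. Theory Comput.}, 2020, pp. 425--438.

\bibitem{nt}
A.~Nikolov and H.~Tang, ``General Gaussian noise mechanisms and their optimality for unbiased mean estimation,'' in \emph{Proc. Innov. Theor. Comput. Sci.}, 2024, Art. no. 85.

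\bibitem{np}
J.~Neyman and E.~S. Pearson, ``On the problem of the most efficient tests of statistical hypotheses,'' \emph{Phil. Trans. Roy. Soc. London A}, vol. 231, pp. 289--337, 1933.

\bibitem{drs}
J.~Dong, A.~Roth, and W.~J. Su, ``Gaussian differential privacy,'' \emph{J. Roy. Statist. Soc. B}, vol.~84, no.~1, pp. 3--37, 2022.

\bibitem{steele}
J.~M. Steele, \emph{The Cauchy--Schwarz Master Class}. Cambridge Univ. Press, 2004.

\end{thebibliography}
\end{document}
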